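# A Short Proof of the Linear Performance Guarantee for Heuristic-Driven "Treasure Hunt"

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent searches an unknown bi-directed graph for a goal, guided by a heuristic that may mislead it. The Basic-VECA framework of Smirnov, Koenig and Veloso restrains the heuristic by charging for edges that have been used often. Their main theorem bounds the length of the search by $(k/2+1)$ times the weight of the graph, for every even parameter $k\ge 0$. Their proof sketch uses two spanning trees, a changing partition into components, and a stack property of the traversals.

We give a short, complete proof that examines a single cut. It covers both selection rules and arbitrary tie-breaking. We make two conventions explicit: opposite edges have equal lengths, and an edge whose endpoint has been identified counts as explored. Examples show that the bound can fail if either is dropped. We also obtain the factor $k/2+2$ for the variant VECA, provided that it replans after each Eulerian walk and stops whenever it enters a goal.

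## 1 Introduction

The Variable Edge Cost Algorithm [6] lets an agent traverse a pair of opposite edges $k$ times in total without restriction. After that, each direction may be used once more and is then closed. This rule makes the length of the search easy to bound. The difficulty lies in the following question:

> Can the agent close so many edges behind it that no open route to a goal remains?

We show that it cannot, by looking at the moment when the agent first entered the set of vertices that still have such a route.

## 2 Problem Description

Let $G=(V,E)$ be a finite directed graph whose edges come in *pairs*: an edge $e=(u,w)$ and its *twin* $e'=(w,u)$. Edges have positive lengths, and $weight$ is the sum of the lengths of all directed edges. Some vertices are goals, and a goal is reachable from the start vertex $s$.

The agent recognizes visited vertices and sees which edges leave them. An edge is *unexplored* as long as the agent does not know where it leads.

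> **Goal-Directed Exploration:** Move the agent from $s$ to a goal, all edges being unexplored at the outset. Performance is measured by the length of the agent's walk.

We use two conventions.

1. Twins have equal lengths.
2. If traversing an edge identifies its twin, then both edges become explored.

The first is used tacitly in [6], in passing from traversal counts to lengths. The second agrees with the stipulation in [6] that an unexplored edge has an unknown successor, although other passages there suggest that a twin stays unexplored until it is traversed. Section 5 shows that the theorem fails if either convention is dropped.

## 3 Previous Approaches

### 3.1 Uninformed Exploration Approaches

Tarry [8] explores a maze by using each corridor at most once in each direction, and by leaving a junction through the corridor of first arrival only as a last resort. Our cut argument applies his first-arrival idea to a set of vertices.

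Call a directed graph *balanced* if in-degree equals out-degree at every vertex. In such a graph every edge lies on a simple cycle, every vertex set has equally many entering and leaving edges, and a walk that never repeats an edge can get stuck only where it began. These elementary facts underlie Hierholzer's construction of Eulerian tours [4] and its use for exploration [2]. We need no other outside results.

### 3.2 Heuristic-Driven Algorithms

Always moving to the nearest unexplored edge can take more than linear length in the weight [5]. VECA [6, 7] was designed to impose a linear bound on such strategies. Recent work on exploration with untrusted predictions [1, 3] has a similar aim, but uses different models and algorithms.

The only earlier argument for VECA's guarantee that we know is the sketch in [6]. It describes cheapest paths by a minimum spanning tree and first visits by a maximum spanning tree. It follows the components formed by zero-cost edges as they split. It also asserts, without proof, that the $(k+1)$st and $(k+2)$nd traversals of pairs are nested like stack operations.

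We retain three ideas from that sketch: a power of two outweighs distinct smaller powers, one should examine the most expensive edge of a cycle, and the agent does not retreat through a first-arrival edge while a cheaper option lies beyond it.

### 3.3 Our Results

Under the conventions of Section 2, Theorem 1 below is Theorem 2 of [6], with the same constant. Our contribution is the proof. One degree invariant and one cut replace the trees, the components and the stack property. Both selection rules and all even $k$, including $k=0$, are handled together. Corollary 1 gives the corollary of [6] for VECA with two small amendments.

## 4 Variable Edge Cost Algorithm

We begin with Basic-VECA, in which a traversal identifies the twin. The algorithm assigns *costs* to edges, unrelated to their lengths. Let $n(e)$ be the number of traversals of $e$ and $e'$ together.

> **Basic-VECA, with even parameter $k\ge0$.**
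>
> *Costs.* All costs start at zero. The $i$th distinct pair to be traversed receives the reserve $r(e)=r(e')=2^{-i}$. When $n(e)$ reaches $\max(k,1)$, both twins get cost $r(e)$. In addition, a traversal of $e$ that results in $n(e)>k$ sets the cost of $e$ to $\infty$.
>
> *Targets.* The targets are either the unexplored edges (step 3 of [6]) or the edges of cost zero (step 3′).
>
> *Moves.* A path from the agent's position is *admissible* if it ends with a target, all its other edges are explored, and its explored edges contain no cycle. While not at a goal, select an admissible path of minimum cost and traverse it. The heuristic breaks ties.

An edge followed by its twin counts as a cycle. Explored loops can never be used, so we do not count them as targets. Call an edge *closed* if its cost is infinite, and *open* otherwise.

Costs never decrease. Under both rules, unexplored edges are targets and targets cost zero. We record two consequences of the definition.

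**(A)** *Each edge is traversed at the cost it had when its path was selected.* Indeed, an admissible path uses no pair twice.

**(B)** *If a walk in $G$ from the agent's position contains a target, then some admissible path costs no more than that walk.* Cut the walk at its first vertex with an outgoing target, delete cycles, and append that target. The earlier edges are not targets, so they are explored. If the appended target is explored (step 3′), it cannot lead to an earlier vertex, since its twin would be a target there.

Until the search ends, (B) applies to every walk to a goal, because the edge entering the goal is unexplored.

For intuition, suppose that the agent first enters a region through an edge $e$. All pairs inside the region receive smaller reserves than $e$. So the agent will not pay to leave through $e'$ while the region offers an open route to a goal. The proof applies this observation to the region of *all* vertices that have such a route.

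**Theorem 1.** *Let $k\ge0$ be even, let twins have equal lengths, and let each traversal make both twins explored. With either choice of targets and any tie-breaking, Basic-VECA reaches a goal after traversing each pair at most $k+2$ times. Its walk has length at most $(k/2+1)\times weight$.*

**Proof.** We show by induction that an admissible path of finite cost exists at every selection. Consider the run up to some selection, and assume that all earlier selected paths had finite cost. No goal has been visited yet. By (A), no closed edge has been traversed. Thus $n(e)\le k+2$, and a pair has zero, one or two closed edges according as $n(e)\le k$, $n(e)=k+1$ or $n(e)=k+2$. This part of the run has two properties.

**Property 1.** *Once $e=(u,w)$ has been traversed at positive cost, every path from $u$ to $w$, or from $u$ to a goal, contains an edge of cost at least $r(e)$.*

Otherwise, take a simple such path $Q$ whose edges all cost less than $r(e)$. Its nonzero costs are distinct powers of two, so its total cost is less than $r(e)$. This was also true when the path $S$ containing that traversal of $e$ was selected. Follow $S$ to $u$, then follow $Q$, and, if $Q$ ends at $w$, follow the rest of $S$. This walk was cheaper than $S$, and it either reached a goal or ended with the target of $S$. By (B), this contradicts the choice of $S$.

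**Property 2.** *Let $v$ be the agent's position. One can choose one open edge from each pair with odd $n$ so that the chosen set $R$, together with an auxiliary edge $(s,v)$, is balanced.*

Initially $R=\emptyset$ works. When the agent traverses $e=(v,w)$, the auxiliary edge becomes $(s,w)$. Either adding $e'$ to $R$ or deleting $e$ from $R$ restores the balance. Before the traversal, there are three cases.

- If $n(e)$ is even, then $n(e)\le k$, since $e$ is open. So $e'$ is open and stays open. Add $e'$.
- If $n(e)$ is odd and $e\in R$, delete $e$.
- If $n(e)$ is odd and $e'\in R$, then both twins are open, so $k\ge n(e)>0$. The edge $e'$ lies on a simple cycle $C$ of the balanced graph. This cycle enters $v$ only through $e'$, so it avoids the auxiliary edge.

  Suppose that the most expensive edge $f$ of $C$ has positive cost. Since $n(f)$ is odd and $k$ is even, $n(f)=k+1$. Hence $f'$ is closed, and because $k>0$, the traversal that closed it had positive cost. The rest of $C$ leads from the tail of $f'$ to its head along edges cheaper than $r(f)$, contrary to Property 1.

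  So all edges of $C$ and their twins cost zero. Replace $C$ in $R$ by its reverse, which preserves the balance, and then delete $e$.

**The cut.** At the selection under consideration, let $A$ be the set of vertices that have an open path in $G$ to a goal. Every edge of $G$ entering $A$ is closed.

Suppose that the agent's position $v$ is outside $A$. Then no edge of the balanced graph of Property 2 enters $A$, so none leaves $A$. In particular, $s\notin A$, and every pair crossing the cut has even $n$. Each such pair has a closed edge, so both of its edges are closed.

Since $G$ contains a path from $s$ to a goal, some pair does cross the cut. The agent has therefore been in $A$. Let $e=(u,w)$ be the edge by which it first entered $A$. No pair inside $A$ had been traversed at that time, so every open edge inside $A$ now costs less than $r(e)$. An open path from $w$ to a goal stays inside $A$ and consists of such edges.

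But $e'$ is closed. The traversal that closed it came after the first entry through $e$, and after at least $k$ traversals of the pair, so it had positive cost. This contradicts Property 1 for $e'$.

Hence $v\in A$, and (B) gives an admissible path of finite cost. This completes the induction. Each pair is traversed at most $k+2$ times, so the run ends, and it can end only at a goal. Summing one length per pair gives $weight/2$, so the walk has length at most $(k+2)\times weight/2$. ∎

We turn to VECA, in which twins are recognized as such only after both have been traversed. Suppose that a selected path traverses $e=(u,w)$, that now $n(e)\ge k$, and that $e'$ is still unknown. Before updating costs, VECA makes a *Eulerian walk*: starting at $w$, it follows edges not yet used in any Eulerian walk until it is stuck. These traversals affect neither $n$ nor the order of the reserves. In other respects VECA follows the rules above.

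We make two amendments to the pseudocode of [6]. After a Eulerian walk and the cost update, the agent discards the rest of its selected path and selects again. It also stops as soon as it enters a goal, even during a Eulerian walk.

**Corollary 1.** *For even $k\ge0$ and twins of equal lengths, VECA with these two amendments reaches a goal by a walk of length at most $(k/2+2)\times weight$.*

**Proof.** By induction, the edges unused by earlier Eulerian walks form a balanced graph. So a Eulerian walk from $w$ either finds a goal or ends at $w$ with all edges leaving $w$ explored, including $e'$. The Eulerian walks together have length at most $weight$.

The remaining traversals form a walk whose costs obey the rules of Basic-VECA. Both twins are explored before they get positive costs, so targets still cost zero and (B) holds.

An admissible path can now use a pair twice, but only by ending with $e,e'$ where $e'$ is unexplored. If traversing $e$ changes the cost of $e'$, then a Eulerian walk takes place and $e'$ is discarded. So (A) holds too. The proof of Theorem 1 therefore applies to the remaining traversals and bounds their length by $(k/2+1)\times weight$. ∎

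## 5 Extensions and Limits

The examples in this section justify our conventions and are not needed for the proofs above. They use step 3.

To steer the agent along a prescribed walk, we attach a separate leaf, called a *bait*, to the endpoint of each step. Let $k\ge2$. If a step costs zero, ties can be broken so that the agent takes that step, visits its bait, and comes back.

**Unequal lengths.** Lengths enter the proof of Theorem 1 only in its last sentence. Each directed edge is traversed at most $k+1$ times, so for arbitrary lengths Basic-VECA still has the linear bound $(k+1)\times weight$.

The factor $k/2+1$ fails for $k\ge4$. Steer the agent $k$ times around a triangle before it enters a goal leaf. Give one of the directed triangle edges it uses length $L$, and all other edges length 1. The walk has length at least $kL$, while $weight=L+O(1)$.

**Identified twins that remain targets.** Suppose that an edge counted as unexplored until it was itself traversed. Take $k=6$ and the pairs

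$$su,\quad sx,\quad xt_1,\quad ut_2,\quad um,\quad mx,\quad xt_3,\quad ut_4,\quad xu.$$

Attach a leaf $\ell_i$ to each $t_i$, and let $\ell_1$ be the only goal. Steer the agent along

$$s,u,s,x^*,s,u^*,m,x^*,m,u^*,(s,x,u)^2,(m,x,u)^3,s,x,s,x,u.$$

Exponents denote repetition, and at the $i$th star the agent goes to $t_i$ and back three times. The reserves of the nine pairs decrease in the order listed. Every step costs zero except the last step from $s$ to $x$, which is then the cheapest way to a target and closes $(s,x)$.

After this walk, $um$ and $mx$ have $n=5$, the pair $sx$ has $n=7$, and the other listed pairs have $n=6$. The edge $(u,x)$ is untraversed and thus still a target. Apart from returns from the leaves, the next cheapest paths are

$$(u,x),\quad (x,m,u,t_4,\ell_4),\quad (t_4,u,m,x,t_3,\ell_3),\quad (t_3,x,u,t_2,\ell_2).$$

Now $(s,x)$, $(m,x)$ and $(u,x)$ are all closed, so every route to the goal has infinite cost. Breaking this tie in favor of $(t_2,u,x,t_1,\ell_1)$ uses the pair $xu$ a ninth time. Give both edges of this pair length $L$, and all others length 1. The walk has length at least $9L$, whereas $(k/2+1)\times weight=8L+O(1)$.

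**VECA without replanning.** The same graph shows why Corollary 1 requires replanning. At the last step of the steered walk, VECA may select the zero-cost path $(x,u,x)$, since $(u,x)$ is unexplored. The sixth traversal of $(x,u)$ triggers a Eulerian walk, which may go from $u$ to each neighbor and straight back.

If VECA then finishes its old path, it closes $(u,x)$, and the run continues as above. The pair $xu$ is traversed eleven times in all, whereas $(k/2+2)\times weight=10L+O(1)$.

## 6 Conclusion

Under the conventions of Section 2, the guarantee for Basic-VECA follows from two properties. The agent never pays for an edge that has a cheaper substitute, and the pairs it has traversed an odd number of times can be oriented into an open route back to the start, together with cycles. If the agent were cut off from all goals, the second property would close the whole cut in both directions. The first property rules this out for the pair through which the agent first crossed the cut.

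## References

[1] S. Banerjee, V. Cohen-Addad, A. Gupta, and Z. Li, *Graph searching with predictions*, arXiv:2212.14220.

[2] X. Deng and C. Papadimitriou, *Exploring an unknown graph*, in Proceedings of FOCS, 1990, pp. 355–361.

[3] F. Eberle, A. Lindermayr, N. Megow, L. Nölke, and J. Schlöter, *Robustification of online graph exploration methods*, arXiv:2112.05422.

[4] C. Hierholzer, *Über die Möglichkeit, einen Linienzug ohne Wiederholung und ohne Unterbrechung zu umfahren*, Math. Ann., 6 (1873), pp. 30–32.

[5] S. Koenig and Y. Smirnov, *Graph learning with a nearest neighbor approach*, in Proceedings of COLT, 1996, pp. 19–28.

[6] Y. V. Smirnov, S. Koenig, and M. M. Veloso, *Heuristic-driven "treasure hunt" with linear performance guarantees*, Computer Science Department, Carnegie Mellon University.

[7] Y. Smirnov, S. Koenig, M. Veloso, and R. Simmons, *Efficient goal-directed exploration*, in Proceedings of AAAI, 1996.

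[8] G. Tarry, *Le problème des labyrinthes*, Nouvelles Annales de Mathématiques (3), 14 (1895), pp. 187–190.
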